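# Tight Bounds on Elimination Methods for Monte Carlo Tree Search Problem on Complete Trees

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The algorithm FindTopWinner of Teraoka, Hatano and Takimoto samples all remaining leaves of a game tree equally often and deletes subtrees permanently. We determine how much any deletion rule, α-β cutoffs included, can improve this scheme in the worst case. Consider the complete $b$-ary tree of depth $d\ge2$ with $L=b^d$ leaves, precision $\varepsilon\le1/4$ and error probability $\delta\le1/10$. The optimal worst-case number of playouts among such elimination algorithms is

$$\Theta\left(\frac{L}{\varepsilon^2}\left(\sqrt{\ln b\,\ln\frac L\delta}+\frac1d\ln\frac L\delta\right)\right).$$

For binary trees and constant $\delta$ this is $\Theta(L\sqrt{\ln L}/\varepsilon^2)$. For $\delta/L\le\varepsilon\le1/(6\sqrt d)$, we also construct instances on which no elimination algorithm beats the gap-dependent bound of FindTopWinner by more than a constant factor.

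***key words:*** *Monte Carlo tree search, elimination algorithm, lower bound, α-β pruning*

## 1. Introduction

Many programs for Go and other two-player games evaluate positions by random playouts [1]. Teraoka, Hatano and Takimoto [2] gave a simple model of this practice. A game tree with $L$ leaves is given, and a playout at a leaf returns a Bernoulli variable whose unknown mean is the score of that leaf. The task is to find, with probability $1-\delta$, a first move whose min-max score is within $\varepsilon$ of the best.

The naive method estimates every leaf accurately and uses $O(L\ln(L/\delta)/\varepsilon^2)$ playouts. FindTopWinner [2] samples the remaining leaves in rounds and deletes a subtree once its estimate is far from that of its parent. Let $\Delta_\ell$ be the largest score difference between a node and its parent on the path to leaf $\ell$. By Theorem 1 of [2], with probability at least $1-\delta$ the algorithm is correct and its number of playouts is

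$$O\left(H\ln\frac{L}{\varepsilon\delta}\right),\qquad\text{where } H=\sum_\ell\frac1{\max(\Delta_\ell,\varepsilon)^2}.\tag{1}$$

In the worst case, (1) is no better than the naive bound. The authors of [2] ask whether α-β pruning [3] could save more playouts. We study this question for all deletion rules at once. An *elimination algorithm* samples the remaining leaves equally often and deletes leaves permanently by an arbitrary rule.

### 1.1 Related Researches

At depth one the problem is best arm identification. There, Median Elimination [4] removes the factor $\ln L$ and uses $O(L\ln(1/\delta)/\varepsilon^2)$ samples. Hassidim, Kupfer and Singer [5] study the optimal leading constant of elimination algorithms at depth one. Theirs is the closest earlier lower bound. For depth two, elimination algorithms were given by Garivier, Kaufmann and Koolen [6] and, with a fixed budget, by Li, Nguyen and Jun [7].

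Kaufmann and Koolen [8] and Huang et al. [9] refine (1) with algorithms that sample non-uniformly. They also prove lower bounds for unrestricted algorithms. On complete trees, the lower bound of [9] scales with $b^{d/2}$ and the upper bound with $b^d$.

For unrestricted algorithms, a lower bound linear in $L$ is false in general. Randomized α-β search evaluates a Boolean complete binary tree with $O(L^{0.754})$ expected probes [10]. Estimating a leaf only when it is probed, and using binary search on the score, gives $\tilde O(L^{0.754}/\varepsilon^2)$ expected playouts. The limits of elimination therefore need a separate argument. For depth at least two, we know of no earlier lower bound specific to elimination, and of no elimination algorithm with a better worst-case order than the naive method.

Write

$$\Lambda=\ln\frac L\delta,\qquad \Phi=\sqrt{\Lambda\ln b}+\frac\Lambda d .$$

For complete $b$-ary trees of depth $d\ge2$, with $\varepsilon\le1/4$ and $\delta\le1/10$, we prove the following.

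1. An elimination algorithm with two rounds solves the problem with $O(L\Phi/\varepsilon^2)$ playouts (Theorem 1).
2. Every correct elimination algorithm, with any number of rounds, needs $\Omega(L\Phi/\varepsilon^2)$ playouts in the worst case (Theorem 2).
3. If $\varepsilon\le1/(6\sqrt d)$, every correct elimination algorithm needs $\Omega(H\Lambda)$ playouts on some instance (Theorem 3). This matches (1) when $\varepsilon\ge\delta/L$.

So the best worst-case gain over the naive method is a factor $\Theta(\sqrt d)$ for constant $\delta$, rising to $\Theta(d)$ for $\delta\le L^{-d}$. The saving of Median Elimination is lost already at depth two, and the polynomial saving of α-β search is out of reach.

The square root has an informal explanation. With $t/\varepsilon^2$ playouts per leaf, only about $t/\ln b$ levels above the leaves can be resolved. Each of them gives evidence of order $t$, in log-likelihood, that a typical leaf is unnecessary. Deletion becomes safe when the total $t^2/\ln b$ reaches $\Lambda$. FindTopWinner uses the evidence of one level, whereas our algorithm accumulates it along the path.

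Several ingredients come from earlier work. Our algorithm enlarges the critical tree of Knuth and Moore [3] so that it tolerates wrong leaf values. The effect of wrong leaf values on the root is studied in [11], [12], and following a cheap elimination phase by the naive method is an idea used in [5]. Our hard instances generalize the reluctant inputs of Saks and Wigderson [10]. Their analysis uses the second moment method on pairs of paths, as in [13], and a decay of information with height similar to that in [14].

### 1.2 Organization of the Paper

Sect. 2 gives definitions and standard inequalities. Sect. 3 presents and analyzes the algorithm. Sect. 4 proves the lower bounds, and Sect. 5 concludes.

## 2. Preliminaries

### 2.1 Game Trees and Winners

Throughout, $\mathcal T$ is the complete $b$-ary tree of depth $d$, with $b,d\ge2$. Nodes of even depth belong to Max, and the others to Min. Leaves have height $0$ and the root has height $d$.

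Each leaf $\ell$ has a score $\mu_\ell\in[0,1]$. The score $\mu_u$ of an internal node is the largest score of its children if $u$ belongs to Max, and the smallest otherwise. Let $\mu^*$ be the score of the root. As in [2], a node is a *winner* if its score equals that of its parent. If every leaf score changes by at most $\eta$, then so does every node score.

### 2.2 Some Inequalities

**Proposition 1** (Hoeffding [15]). *The average of $n$ independent Bernoulli variables with mean $\mu$ differs from $\mu$ by more than $\eta$ with probability at most $2e^{-2n\eta^2}$.*

Let $P,Q$ be distributions on a finite set, with $P$ vanishing wherever $Q$ does. Define

$$R(P\|Q)=\sum_y\frac{P(y)^2}{Q(y)},\qquad R_3(P\|Q)=\sum_y\frac{P(y)^3}{Q(y)^2}.$$

**Proposition 2.**

1. *$R$ and $R_3$ are at least $1$, jointly convex, and multiplicative over product distributions.*
2. *For every event $E$,*
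$$P(E)^2\le R(P\|Q)\,Q(E),\qquad |P(E)-Q(E)|\le\tfrac12\sqrt{R(P\|Q)-1}.$$
*The event may involve further randomness whose conditional law given $y$ is the same under $P$ and $Q$.*
3. *For Bernoulli distributions with means in $[\frac12-a,\frac12+a]$, where $a\le\frac14$, we have $R\le e^{22a^2}$ and $R_3\le e^{110a^2}$.*

*Proof.* The first statement is standard, and the second follows from the Cauchy–Schwarz inequality. For the third, put $\xi=P/Q-1$. Under $Q$ we have $\mathbf E\xi=0$, $|\xi|\le2$ and $\mathbf E\xi^2\le(2a)^2/(3/16)\le22a^2$. Now use $R=1+\mathbf E\xi^2$ and $R_3=1+3\mathbf E\xi^2+\mathbf E\xi^3\le1+5\mathbf E\xi^2$. □

### 2.3 Computation Model

A call of the oracle at leaf $\ell$ returns an independent Bernoulli variable with mean $\mu_\ell$.

**Definition 1** (Correctness). An algorithm is *$(\varepsilon,\delta)$-correct* if, for all leaf scores, with probability at least $1-\delta$ it stops and outputs a child $I$ of the root with $\mu_I\ge\mu^*-\varepsilon$.

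**Definition 2** (Elimination algorithm). An *elimination algorithm* chooses sets of leaves $S_1\supseteq S_2\supseteq\cdots$. At step $i$ it calls every leaf of $S_i$ once, and it stops when the set is empty. Each set, and the final answer, may depend arbitrarily on internal randomness and on all earlier oracle outputs, including those of deleted leaves.

A round is a sequence of steps with no deletion in between. The naive method, FindTopWinner and the racing algorithm of [6] are elimination algorithms. Remark 1 extends our lower bounds to algorithms that sample only approximately equally.

## 3. Our Algorithm

In this section, ties between leaves are broken by a fixed order. Formally, scores are pairs (value, leaf index) compared lexicographically. Every internal node then has exactly one winner among its children.

**Definition 3** (Alternation number). Consider a subtree with leaf values $x$, and the path from its root to a leaf $\ell$. An edge from $u$ to $v$ on this path is a *mistake* of the owner of $u$ if $v$ is not the winner. List the players who make the mistakes, from top to bottom. The *alternation number* $\mathrm{alt}_x(\ell)$ is the number of times the player changes in this list. Let

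$$C_m(x)=\{\ell:\mathrm{alt}_x(\ell)\le m\}.$$

The set $C_0(x)$ consists of the leaves reached when at least one player plays perfectly. These are the leaves of the critical tree of [3]. We will show that a few wrong leaf values can create only a few alternations on these paths, while most paths have many.

### 3.1 Description

The algorithm makes a rough estimate of every leaf, and keeps only the leaves with a small alternation number.

**Algorithm 1** PruneByAlternation$(\varepsilon,\delta,\mathcal T)$

1. If $d\le40$, call every leaf $\lceil2\varepsilon^{-2}\ln(2L/\delta)\rceil$ times and return the empirically best move.
2. Otherwise let $k=\min\{\lfloor(d-1)/40\rfloor,\lceil\sqrt{\Lambda/\ln b}\,\rceil\}$. Call the subtrees of height $40k$ *blocks*.
3. (Round 1) Obtain empirical means $\hat\mu$ by calling every leaf $n_1$ times, where
$$n_1=\left\lceil\frac{18}{\varepsilon^2}\left(\ln(2b^{40k})+\frac1k\ln\frac{2L}\delta\right)\right\rceil.$$
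4. In each block, delete the leaves outside $C_{2k-1}(\hat\mu)$. Let $\mathcal T'$ consist of the remaining leaves and their ancestors.
5. (Round 2) Obtain fresh empirical means $\tilde\mu$ by calling every remaining leaf $n_2=\lceil18\varepsilon^{-2}\ln(4L/\delta)\rceil$ times.
6. Return a child of the root with the largest $\tilde\mu$-score in $\mathcal T'$.

### 3.2 Analysis

**Lemma 1.** *Deleting leaves outside $C_0(x)$, together with nodes left without leaves, does not change the $x$-score of the root of a block.*

*Proof.* Suppose that Max always moves to the winner. Every resulting play ends in $C_0(x)$, at a value no smaller than the original score. This strategy remains available after the deletion, so the score cannot decrease. By symmetry it cannot increase. □

**Lemma 2.** *If $x$ and $x'$ differ in at most $m$ leaves of a block, then $C_0(x')\subseteq C_{2m+1}(x)$.*

*Proof.* Let $\ell\in C_0(x')$, and let $u_0,u_1,\dots$ be the path from the root of the block to $\ell$. By symmetry, assume that Max makes no mistake on this path under $x'$. Write $x(u)$ and $x'(u)$ for node scores. Then $x'(u_i)$ is nondecreasing in $i$.

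Let $y_i$ be the best $x$-score, for the owner of $u_i$, among the children of $u_i$ other than $u_{i+1}$. Define $y_i'$ in the same way from $x'$. Call level $i$ *clean* if $y_i=y_i'$. Different levels depend on disjoint sets of leaves, so at most $m$ levels are not clean.

If $i<i'$, where $u_i$ belongs to Max and $u_{i'}$ to Min, then

$$y'_i<x'(u_{i+1})\le x'(u_{i'})\le y'_{i'}.\tag{2}$$

Now suppose that, under $x$, Max makes a mistake at level $i$ and the next mistake is made by Min at level $i'$. Then

$$y_i>x(u_{i+1})=x(u_{i'})=y_{i'}.$$

By (2), one of the levels $i,i'$ is not clean. Such pairs of levels are disjoint, so the list of mistakes changes from Max to Min at most $m$ times. It therefore changes from Min to Max at most $m+1$ times. □

**Lemma 3.** *In a block, $|C_{2k-1}(x)|\le b^{33k}$ for every $x$.*

*Proof.* For a leaf in this set, the $40k$ levels split into at most $2k$ intervals such that only one player may make mistakes in each interval, and this player alternates. The number of ways to choose the cuts and the first player is at most

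$$2\sum_{i\le2k-1}\binom{40k-1}{i}\le\sum_{i\le2k}\binom{40k}i\le(20e)^{2k}\le b^{12k}.$$

In an interval of $\lambda$ levels, the player who may make mistakes moves at most $(\lambda+1)/2$ times. All other moves are forced. Each choice thus allows at most $b^{21k}$ paths. □

**Theorem 1.** *For $0<\varepsilon\le1$ and $0<\delta<1$, PruneByAlternation is an $(\varepsilon,\delta)$-correct elimination algorithm that always makes $O(L\Phi/\varepsilon^2)$ oracle calls.*

*Proof.* If $d\le40$, correctness follows from Proposition 1, and the cost bound follows from $\Lambda\le40\Phi$. Assume $d>40$.

Call a leaf *bad* if $|\hat\mu_\ell-\mu_\ell|>\varepsilon/6$. Leaves are bad independently, each with probability at most $p=b^{-40k}(\delta/(2L))^{1/k}$. The probability that some block has at least $k$ bad leaves is at most $L(b^{40k}p)^k=\delta/2$. With probability at least $1-\delta/2$, all estimates of Round 2 are within $\varepsilon/6$. Suppose that neither failure occurs.

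Define $x'$ to be $\mu$ on bad leaves and $\hat\mu$ elsewhere. Then $x'$ is within $\varepsilon/6$ of $\mu$, and it differs from $\hat\mu$ in at most $k-1$ leaves of each block. By Lemma 2, the set $C_0(x')$ survives in every block. By Lemma 1 and $40k\le d-1$, every child $v$ of the root has the same $x'$-score in $\mathcal T$ and in $\mathcal T'$.

On the remaining leaves, $x'$ is within $\varepsilon/3$ of $\tilde\mu$. So the final estimate of $\mu_v$ has error at most $\varepsilon/6+\varepsilon/3=\varepsilon/2$, and $\mu_I\ge\mu^*-\varepsilon$.

By Lemma 3, at most $Lb^{-7k}\le L/k$ leaves remain. The number of calls is at most

$$Ln_1+\frac Lkn_2=O\left(\frac L{\varepsilon^2}\left(k\ln b+\frac\Lambda k\right)\right).$$

Finally, $k\ln b\le2\sqrt{\Lambda\ln b}$ and $\Lambda/k\le\sqrt{\Lambda\ln b}+80\Lambda/d$. □

## 4. Lower Bounds

We construct a random instance in which many leaves can each change the min-max score. The first outputs of the oracles say too little about where these leaves are. An algorithm that deletes most leaves early therefore loses some of them.

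Throughout this section, $0<\varepsilon\le1/4$ and $0<\delta\le1/10$.

### 4.1 Hard Instances

Fix an integer $j$ with $0\le j\le d/4$ and numbers

$$\tfrac14\ge a_0\ge a_1\ge\dots\ge a_j=a_{j+1}=\dots=a_d=\varepsilon.$$

The *offset* of a node is its score minus $\frac12$. The *default offset* at height $h$ is $c_h=a_h$ if nodes of that height belong to Max, and $c_h=-a_h$ otherwise.

**Definition 4** (Random instance). Let $\sigma\in\{+,-\}$, and give the root the offset $\sigma\varepsilon$. Each internal node independently chooses a uniformly random child, its *heir*. The heir receives the offset of its parent. Every other child receives the default offset of its height. Let $X$ be the resulting vector of leaf scores.

A node of height $h$ has an offset in $W_h=\{\pm a_h,\dots,\pm a_d\}$. Since $a_h$ is nonincreasing, the heir is always a best child. Hence the assigned numbers are the true min-max scores. When $\sigma=+$, one child of the root has score $\frac12+\varepsilon$ and the others have score $\frac12-\varepsilon$, so exactly one answer is acceptable.

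For fixed $\sigma$, all values of $X$ are the same instance up to reordering children. The *heir path* of a node follows heirs from that node down to a leaf.

Fix an integer $n\ge0$, and put

$$t=22n\varepsilon^2.$$

Let $Y$ be the table of the first $n$ outputs of every oracle, whether or not the algorithm reads them. Let $J^\sigma$ be the law of $(X,Y)$, and let $Q$ be the law of $Y$ under $J^+$. Every table has positive probability under every instance.

**Definition 5** (Principal node). A node $z$ is *principal* if all nodes on the path from the root to $z$ have the same score. Let $E_z$ be this event.

The principal leaves are exactly those with $\Delta_\ell=0$.

**Lemma 4.** *Fix $\sigma$.*

1. *The number $s_h$ of principal nodes of height $h$ is not random, and each of them has $s_0/s_h$ principal leaves below it. For $h\ge j$ we have $s_h\ge b^{\lfloor(d-h)/2\rfloor}$. If $\sigma=-$, then $s_{d-1}=b$.*
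2. *Conditioning on $E_z$ gives the same law of $(X,Y)$ as conditioning on the heir path of the root passing through $z$. For a leaf $\ell$, we have $J^\sigma(E_\ell)=s_0/L$.*

*Proof.* A node of height $h+1$ has $b$ winners among its children if its offset equals $c_h$, and one otherwise. A principal node has offset $\sigma\varepsilon$. For $h\ge j$, the offsets $c_h$ alternate between $\varepsilon$ and $-\varepsilon$, with $c_{d-1}=-\varepsilon$. This proves the first statement.

The choices of heirs that produce a given $X$ are exactly those in which every heir is a winner, and they are equally likely. So, given $(X,Y)$, the heir path of the root passes through a node $z$ of height $h$ with probability $\mathbf 1[E_z]/s_h$. The second statement follows from Bayes' rule, since the end of this path is uniform on the leaves. □

### 4.2 Analysis

For $w\in W_h$, let $P_h^w$ be the law of the part of $Y$ below a node of height $h$, when the construction starts there with offset $w$. Then

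$$P_{h+1}^w=\frac1b\sum_{i=1}^b\,(P_h^{c_h})^{\otimes(i-1)}\otimes P_h^w\otimes(P_h^{c_h})^{\otimes(b-i)}.\tag{3}$$

Define

$$r_h=\max_{w,w'\in W_h}R(P_h^w\|P_h^{w'}),\qquad K_h=2\sum_{i=h}^d\ln r_i.$$

Note that $K_h$ is nonincreasing in $h$. The next lemma shows that the table says little about the score of a high node.

**Lemma 5.** *For every $h$, we have $\ln r_h\le22na_h^2$. For $h\ge j$,*

$$r_h-1\le(e^t-1)\,b^{-\lfloor(h-j)/2\rfloor},\tag{4}$$

$$r_h-1\le e^{3t}\,b^{-(h-j)/3}.\tag{5}$$

*Proof.* Once the heirs are fixed, changing the starting offset changes only the leaf at the end of the heir path. Joint convexity and Proposition 2 give the first claim. They also give $R_3(P_j^w\|P_j^{w'})\le e^{5t}$ for $w,w'\in W_j$.

For $h\ge j$, we have $W_h=\{\pm\varepsilon\}$ and $c_{h+1}=-c_h$. Put $A_h=P_h^{c_h}$ and $B_h=P_h^{-c_h}$. By (3),

$$B_{h+1}=A_h^{\otimes b},\qquad \frac{A_{h+1}}{B_{h+1}}=\bar Z:=\frac1b\sum_{i=1}^bZ_i,\qquad Z_i=\frac{B_h(y_i)}{A_h(y_i)},$$

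where $y_i$ is the part of the table below the $i$th child. Under $B_{h+1}$, the $Z_i$ are independent with mean $1$. Hence

$$R(A_{h+1}\|B_{h+1})-1=\mathbf E(\bar Z-1)^2=\frac{R(B_h\|A_h)-1}{b}.$$

In the other direction, convexity gives $R(B_{h+1}\|A_{h+1})\le R(A_h\|B_h)$. Together these show that $r_{h+1}\le r_h$ and $r_{h+2}-1\le(r_h-1)/b$. Since $r_j\le e^t$, this proves (4).

Inequality (4) implies (5) except at height $j+1$. There, the first direction gives $R(A_{j+1}\|B_{j+1})-1\le e^t/b$. For the other direction, Jensen's inequality gives

$$\mathbf E\bar Z^{-2}\le\mathbf EZ_1^{-2}=R_3(A_j\|B_j)\le e^{5t}.$$

Therefore

$$R(B_{j+1}\|A_{j+1})-1=\mathbf E\frac{1-\bar Z}{\bar Z}\le\sqrt{\mathbf E(1-\bar Z)^2\;\mathbf E\bar Z^{-2}}\le\frac{e^{3t}}{\sqrt b}.\qquad\square$$

Let $z$ be a node of height $h$, and let $u$ be its ancestor of height $m\ge h$. Write $P^w_{m,z}$ for the law of the table below $u$, started with offset $w$ and conditioned on the heir path of $u$ passing through $z$. Put $M_z^\sigma=P_{d,z}^{\sigma\varepsilon}$. By Lemma 4, this is the law of $Y$ under $J^\sigma$ given $E_z$.

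**Lemma 6.** *For $w,w'\in W_m$,*

$$R(P_m^w\|P_{m,z}^{w'})\le r_h\prod_{i=h}^{m-1}r_i.$$

*In particular, $R(Q\|M_z^\sigma)\le e^{K_h}$ for both signs $\sigma$.*

*Proof.* Let $\gamma_m$ be the maximum of the left side over $w,w'\in W_m$. Then $\gamma_h=r_h$.

The law $P^{w'}_{m+1,z}$ is a product. It has $P^{w'}_{m,z}$ at the child leading to $z$, and $P_m^{c_m}$ at the other children. Compare it with each term of the mixture (3) for $P^w_{m+1}$. If the heir in that term is the child leading to $z$, the value of $R$ is at most $\gamma_m$. Otherwise it is

$$R(P_m^w\|P_m^{c_m})\,R(P_m^{c_m}\|P_{m,z}^{w'})\le r_m\gamma_m.$$

By convexity, $\gamma_{m+1}\le r_m\gamma_m$. □

For a leaf $\ell$, let $v(\ell)$ be the child of the root above it. We next define an experiment in which the position of a principal leaf is independent of the table.

**Definition 6** (Planting experiment). Draw $Y\sim Q$ and, independently, a uniform leaf $\ell$. Draw the scores of the other leaves from their conditional law under $J^\sigma$ given $E_\ell$ and $Y$. Complete them to an instance $X^\sigma$ by giving $\ell$ the score $\frac12+\sigma\varepsilon$.

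This conditional law does not depend on $\sigma$. Indeed, when the heir path of the root ends at $\ell$, the sign affects only the score of $\ell$, and the outputs at $\ell$ are independent of everything else. So we use one draw for both signs, and $X^+$ and $X^-$ differ only at $\ell$.

Let $F^\sigma(x,y,v)$ be the law of $(X^\sigma,Y,v(\ell))$, and let $F^\sigma(x,y)$ be its marginal. Put

$$g=\lfloor d/2\rfloor,\qquad \zeta=L^{-1/4}e^{K_0}.$$

Since $d\ge2$ and $j\le\lfloor d/4\rfloor$, we have $g-j\ge\max\{1,d/5\}$.

**Lemma 7.** *The following inequalities hold:*

$$\sum_{x,y}\frac{F^+(x,y)^2}{J^+(x,y)}\le e^{K_g}+\zeta,\qquad \sum_{x,y,v}\frac{F^-(x,y,v)^2}{J^-(x,y)}\le\frac{e^{K_g}}b+\zeta.$$

*Proof.* Fix $\sigma$ and omit it from the notation. By Lemma 4,

$$F(x,y,v)=\frac{J(x,y)}{s_0}\sum_{\substack{\ell\text{ principal in }x\\ v(\ell)=v}}\frac{Q(y)}{M_\ell(y)}.$$

Let $\pi(\ell,\ell')=J(E_\ell\cap E_{\ell'})/s_0^2$. This is the law of two principal leaves drawn independently and uniformly given $X$. When $\pi(\ell,\ell')>0$, let $M_{\ell\ell'}$ be the law of $Y$ given $E_\ell\cap E_{\ell'}$. Expanding the square gives

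$$\sum_{x,y}\frac{F(x,y)^2}{J(x,y)}=\sum_{\ell,\ell'}\pi(\ell,\ell')\sum_y\frac{M_{\ell\ell'}(y)\,Q(y)^2}{M_\ell(y)\,M_{\ell'}(y)}.\tag{6}$$

The sum over $(x,y,v)$ has the same expansion, restricted to pairs with $v(\ell)=v(\ell')$.

Let $z$ be the lowest common ancestor of a pair with $\pi(\ell,\ell')>0$. We claim that

$$\frac{M_{\ell\ell'}(y)}{M_z(y)}=\frac{M_\ell(y)}{M_z(y)}\cdot\frac{M_{\ell'}(y)}{M_z(y)}.\tag{7}$$

This is trivial if $\ell=\ell'=z$. Otherwise two children of $z$ can be principal together, so their default offset is $\sigma\varepsilon$. Given $E_z$, all children of $z$ then have this offset, and their subtrees are independent of each other and of the rest of the tree. Conditioning further on $E_\ell$ changes only the factor for the subtree containing $\ell$. Conditioning on $E_{\ell'}$ changes only a different factor. This proves (7).

By (7), the inner sum in (6) equals $R(Q\|M_z)$. By Lemma 6, it is at most $e^{K_g}$ if $z$ has height at least $g$, and at most $e^{K_0}$ in every case.

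The height of $z$ is less than $g$ exactly when the two leaves have the same ancestor of height $g-1$. By Lemma 4, this has $\pi$-probability

$$1/s_{g-1}\le b^{-\lfloor(d-g+1)/2\rfloor}\le L^{-1/4}.$$

This proves the first inequality. For the second, note also that when $\sigma=-$, the event $v(\ell)=v(\ell')$ has $\pi$-probability $1/s_{d-1}=1/b$. □

Now fix an $(\varepsilon,\delta)$-correct elimination algorithm, and let $S=S_{n+1}$. The next lemma uses only the following property of $S$.

> (∗) $S$ is determined by $Y$ and the internal randomness, and every leaf outside $S$ is called at most $n$ times.

Let $q=\mathbf E|S|/L$, where $Y\sim Q$.

**Lemma 8.** *Each of the following conditions implies $q\ge1/6$.*

1. $e^{K_g}\le1.001$ *and* $\zeta\le0.001$.
2. $K_0\le\frac1{50}\ln(1/\delta)$.

*Proof.* (Condition 1) Perform the planting experiment, and run the algorithm on $X^+$ and on $X^-$. Both runs use the table $Y$ and the same internal randomness. Later outputs are fresh samples from the respective instances, shared at all leaves other than $\ell$. By (∗), the runs coincide if $\ell\notin S$. Since $\ell$ is independent of $S$, we have $\mathbf P[\ell\in S]=q$.

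On $X^+$, the only acceptable answer is $v(\ell)$. By correctness under $J^+$, Proposition 2 and Lemma 7, the first run outputs $v(\ell)$ with probability at least

$$1-\delta-\tfrac12\sqrt{0.002}\ge0.877.$$

Given $(X^-,Y)$, the second run is independent of $\ell$. By the Cauchy–Schwarz inequality and Lemma 7, it outputs $v(\ell)$ with probability at most

$$\sum_{x,y}\max_vF^-(x,y,v)\le\left(\sum_{x,y,v}\frac{F^-(x,y,v)^2}{J^-(x,y)}\right)^{1/2}\le\sqrt{0.5015}\le0.709.$$

Therefore $q\ge0.877-0.709>1/6$.

(Condition 2) Suppose that $q<1/6$. By averaging, there are leaves $\ell,\ell'$ with $v(\ell)\ne v(\ell')$ that are both outside $S$ with probability at least $2/3$ when $Y\sim Q$.

Take $\sigma=+$, and condition on the heir paths of $v(\ell)$ and $v(\ell')$ ending at $\ell$ and $\ell'$, respectively. Let $D$ be the law of $(X,Y)$ when, in addition, the heir of the root is $v(\ell)$. Let $D'$ be the law when it is $v(\ell')$. Passing from $D$ to $D'$ exchanges the scores $\frac12\pm\varepsilon$ of $\ell$ and $\ell'$. The other scores have the same conditional law given $Y$ in both cases.

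Let $N,N'$ be the laws of $Y$ under $D,D'$. Each is a product over the children of the root. Compare it with each term of the mixture (3) for $Q$, applying Lemma 6 at $v(\ell)$ and at $v(\ell')$. At most one other factor differs, and it contributes at most $r_{d-1}$. So

$$\max\{R(Q\|N),R(Q\|N')\}\le r_{d-1}\left(r_0\prod_{i=0}^{d-2}r_i\right)^2\le e^{2K_0}.$$

Draw $Y\sim Q$, draw the other scores from their common conditional law, and couple the runs on the two resulting instances as before. If $\ell,\ell'\notin S$, the runs coincide. Their acceptable answers differ, so at least one of them fails. Hence one of the two runs, say the first, fails with probability at least $1/3$.

The law of its instance and table has density $Q(y)/N(y)$ with respect to $D$. Under $D$, the failure probability is at most $\delta$. Proposition 2 gives

$$\tfrac19\le e^{2K_0}\delta\le\delta^{24/25}\le10^{-24/25}<\tfrac19,$$

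a contradiction. □

**Lemma 9.** *There is an absolute constant $\alpha\in(0,1)$ with the following property. If $\max\{t,K_0\}\le\alpha\Lambda$, then on some instance in the support of $J^+$ the algorithm makes at least $(n+1)L/24$ calls with probability at least $1/8$.*

*Proof.* By (5) and $g-j\ge d/5$,

$$K_g\le\frac{2e^{3t}b^{-(g-j)/3}}{1-2^{-1/3}}\le10e^{3t}L^{-1/15}.$$

If $\max\{t,K_0\}\le(\ln L)/100$, then $K_g\le10L^{0.03-1/15}$ and $\zeta\le L^{-0.24}$. In that case, Condition 1 of Lemma 8 holds whenever $L$ exceeds an absolute constant $L_0\ge e^2$.

Set $\alpha=1/(50(2+\ln L_0))\le1/200$. If $L>\max\{L_0,1/\delta\}$, then $\alpha\Lambda\le(\ln L)/100$, so Condition 1 holds. Otherwise $\Lambda\le(2+\ln L_0)\ln(1/\delta)$, so Condition 2 holds.

Thus $q\ge1/6$, and under $J^+$,

$$\mathbf P[|S|\ge L/24]\ge\tfrac16-\tfrac1{24}=\tfrac18.$$

The same bound holds for some fixed instance in the support. Every leaf of $S$ is called at least $n+1$ times. □

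**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $b,d\ge2$, $0<\varepsilon\le1/4$ and $0<\delta\le1/10$. For every $(\varepsilon,\delta)$-correct elimination algorithm, there is an instance on which it makes at least $cL\Phi/\varepsilon^2$ calls with probability at least $1/8$. The instance has leaf scores $\frac12\pm\varepsilon$ and a unique best move.*

*Proof.* Take $j=0$, so that every $a_h$ equals $\varepsilon$. Lemma 5 gives $K_0\le2(d+1)t\le3dt$. Using (4) and $e^t-1\le te^t$, it also gives

$$K_0\le4\sum_{m\ge0}\min\{t,te^tb^{-m}\}\le4t\left(\left\lceil\frac t{\ln b}\right\rceil+2\right)\le\frac{4t^2}{\ln b}+12t.$$

Let $\Psi=\max\{\sqrt{\Lambda\ln b},\Lambda/d\}$, so that $\Phi/2\le\Psi\le\Lambda$. Choose $n=\lfloor\alpha\Psi/(352\varepsilon^2)\rfloor$. Then $t\le\alpha\Psi/16\le\alpha\Lambda/16$.

If $\Psi=\Lambda/d$, the first bound gives $K_0\le\alpha\Lambda$. Otherwise the second gives $K_0\le(\alpha^2/64+3\alpha/4)\Lambda\le\alpha\Lambda$. So Lemma 9 applies, and $n+1\ge\alpha\Phi/(704\varepsilon^2)$. □

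Theorem 1 improves the worst-case bound. The next theorem shows that no similar improvement of the gap-dependent bound (1) is possible. Its instances place most of the evidence against a leaf in the lowest few levels.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $b,d\ge2$, $0<\varepsilon\le1/(6\sqrt d)$ and $0<\delta\le1/10$. For every $(\varepsilon,\delta)$-correct elimination algorithm, there is an instance on which it makes at least $cH\ln(L/\delta)$ calls with probability at least $1/8$. Here $H$ is defined by (1) for that instance.*

*Proof.* Take

$$j=\min\{\lfloor d/4\rfloor,\lceil\log_{16/9}d\rceil\},\qquad a_h=\varepsilon\,(4/3)^{\max\{j-h,0\}}.$$

Then $a_0\le\frac43\sqrt d\,\varepsilon\le\frac14$. Also $d(9/16)^j\le4$, because $(4m+3)(9/16)^m\le4$ for every integer $m\ge0$. By Lemma 5,

$$K_0\le44n\sum_{h=0}^da_h^2\le44na_0^2\left(\frac{16}7+4\right)\le280na_0^2.$$

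The same upper bound holds for $t$. With $n=\lfloor\alpha\Lambda/(280a_0^2)\rfloor$, Lemma 9 gives at least $\alpha\Lambda L/(6720a_0^2)$ calls with probability at least $1/8$.

It remains to show that $H=O(L/a_0^2)$ for every instance in the support. Fix the heirs. Let $h(\ell)$ be the largest height of a node whose heir path ends at $\ell$. Exactly $L/b^h$ leaves have $h(\ell)\ge h$.

If $h=h(\ell)<j$, the ancestor of $\ell$ of height $h$ is not an heir. Its offset has absolute value $a_h$, while that of its parent has absolute value at most $3a_h/4$. Hence $\Delta_\ell\ge a_h/4$. Every other leaf contributes at most $1/\varepsilon^2=1/a_j^2$ to $H$. Therefore

$$H\le\sum_{h=0}^j\frac L{b^h}\cdot\frac{16}{a_h^2}\le\frac{16L}{a_0^2}\sum_{h\ge0}\left(\frac89\right)^h=\frac{144L}{a_0^2}.\qquad\square$$

**Corollary 1.** *Let $b,d\ge2$, $0<\varepsilon\le1/4$ and $0<\delta\le1/10$.*

1. *The optimal worst-case number of calls among $(\varepsilon,\delta)$-correct elimination algorithms on $\mathcal T$ is $\Theta(L\Phi/\varepsilon^2)$. This is true whether the bound must hold always, in expectation, or with probability $1-\delta$.*
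2. *If $\delta/L\le\varepsilon\le1/(6\sqrt d)$, no such algorithm improves (1) on all instances by more than an absolute constant factor.*

*Proof.* Since $1/8>\delta$, the first statement follows from Theorems 1 and 2. The second follows from Theorem 3, because $\ln(L/(\varepsilon\delta))\le2\Lambda$ in this range. □

**Remark 1** (Cutoffs inside a round). Suppose that an algorithm calls oracles one at a time and may permanently delete leaves at any moment. For $\rho\ge1$, call it *$\rho$-balanced* if, whenever it calls a leaf that has already been called $m$ times, every undeleted leaf has been called at least $\lfloor m/\rho\rfloor$ times.

Let $S$ be the set of undeleted leaves just before some leaf is first called for the $(n+1)$st time. Let $S$ be empty if this never happens. Property (∗) holds, and the algorithm makes at least $|S|\lfloor n/\rho\rfloor$ calls. So Theorems 2 and 3 hold for correct $\rho$-balanced algorithms, with each lower bound $B$ replaced by $B/\rho-L$.

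The number of calls per leaf in FindTopWinner grows by a factor of at most $6$ per round. If its first round is performed in round-robin order, it therefore remains $6$-balanced when permanent α-β cutoffs are made during later rounds.

## 5. Conclusion

We have determined the worst-case cost of elimination on complete game trees, up to a constant factor, in all of $b$, $d$, $\varepsilon$ and $\delta$. Counting alternations of mistakes gives an optimal deletion rule. We have also shown that the gap-dependent bound of FindTopWinner is tight within this class, in the sense and range of Corollary 1. In particular, adding α-β cutoffs as a deletion rule cannot give a worst-case saving polynomial in $L$. To obtain one, an algorithm must sample its undeleted leaves very unequally.

Our constants are not optimized, and Algorithm 1 departs from the naive method only when $d>40$. Finding the sharp constant, and the optimal bound for trees of arbitrary shape, remain open.
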